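# Low-rank binary matrix approximation in spectral norm: the threshold is √3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a binary $m\times n$ matrix $A$, *Spectral Rank-$r$ Approximation over GF(2)* asks for a binary matrix $B$ of GF(2)-rank at most $r$ that minimizes the spectral norm $\|A-B\|_2$. We determine the approximability of this problem for constant rank. For all fixed $r$ and $\varepsilon>0$ we give a deterministic polynomial time $(\sqrt3+\varepsilon)$-approximation algorithm. For every $\varepsilon>0$ and every large enough constant $r$, we show that approximation within $\sqrt3-\varepsilon$ is NP-hard. We also show that, unless P = NP, the column-sum and row-sum norms are the only induced $p$-norms with a polynomial time approximation scheme (PTAS), even for $r=1$.

## 1 Introduction

In low-rank approximation, a data matrix $A$ is replaced by a nearby matrix $B$ of small rank. The two classical measures of error are the Frobenius norm, which adds up the error over all directions, and the spectral norm, which records the error in the worst direction. Over the reals, the singular value decomposition (SVD) minimizes both.

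When the data are binary, one often wants $B$ to be binary as well, with small rank over GF(2) or over the Boolean semiring. The SVD does not produce such a matrix, and the choice of norm starts to matter. For the Frobenius norm and constant rank, approximation schemes are known [4, 8]. Fomin, Golovach, Panolan, and Simonov [9] pointed out that the complexity was open for all vector-induced norms
$$\|M\|_p=\max_{x\ne0}\frac{\|Mx\|_p}{\|x\|_p},$$
and in particular for the spectral norm $p=2$. They gave a randomized PTAS for the column-sum norm $p=1$. By transposition, it also covers $p=\infty$.

We settle the case of the spectral norm. For a binary $m\times n$ matrix $A$, the task is to find a binary matrix $B$ solving
$$\text{minimize }\|A-B\|_2\quad\text{subject to }\operatorname{rank}(B)\le r. \tag{1}$$
The rank is taken over GF(2), while the difference and the norm are taken over the reals. We call (1) *Spectral Rank-$r$ Approximation over GF(2)*. Our main result is that, unless P = NP, its approximation threshold for constant rank is exactly $\sqrt3$.

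**Theorem 1.** *For all fixed $r$ and $\varepsilon>0$, Spectral Rank-$r$ Approximation over GF(2) has a deterministic polynomial time $(\sqrt3+\varepsilon)$-approximation algorithm.*

**Theorem 2.** *For every $\varepsilon>0$ there is $r_\varepsilon$ such that, for every fixed $r\ge r_\varepsilon$, it is NP-hard to approximate Spectral Rank-$r$ Approximation over GF(2) within $\sqrt3-\varepsilon$.*

The rank in Theorem 2 is large. A separate short argument shows that the PTAS of [9] does not extend to the other induced $p$-norms, even for rank one.

**Theorem 3.** *Let $1<p<\infty$ be rational. Unless P = NP, minimizing $\|A-B\|_p$ over binary matrices $B$ of rank at most one has no PTAS.*

We derive Theorem 1 from an algorithm for a more general problem, *Binary Pattern Fitting*. It gives the same ratio for Boolean rank, biclustering and constrained clustering; see Section 7.

**Related work.** In the Frobenius norm the problem is NP-hard already for $r=1$ [7, 11]. Ban et al. [4] and Fomin et al. [8] gave approximation schemes, and faster algorithms for several variants appear in [15, 18]. For real matrices and entrywise $\ell_p$ error, approximation schemes are known for $p<2$ [4] and, by recent work of Anderson, Bakshi, and Hopkins [2], for even $p$. All these objectives, like the column-sum norm, can be evaluated column by column. Once the column space of $B$ is known, each column of $A$ is simply sent to its nearest vector. This fails for the spectral norm.

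The spectral norm of a clustering residual was used by Kumar and Kannan [14] and by Awasthi and Sheffet [3]. Their method projects to the top singular vectors and then clusters in the Frobenius norm. Passing between the two norms costs the square root of the real rank, which for (1) is about $2^{r/2}$. Sinop [17] obtained a guarantee independent of the number of clusters for orthonormal inputs, but it is not a multiplicative approximation. We know of no published ratio independent of $r$, and of no inapproximability result, for (1).

We use several known ideas. Estimating centers from a few sampled columns is standard [4, 8]. The stopping rule in Section 3 is an energy increment argument, as in the weak regularity lemma [10]. The encoding of Smooth Label Cover by a subspace is due to Guruswami, Raghavendra, Saket, and Wu [12], and we follow its treatment by Briët, Regev, and Saket [5]. The triangular matrix in Section 5 is the classical example showing that triangular truncation is unbounded [16].

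**Our approach.** There are four steps. The first two give the algorithm and the last two give the lower bound. Let $B^*$ be an optimal solution, of cost $\mathsf{OPT}$.

**Step 1.** We find a real low-rank matrix at distance about $\mathsf{OPT}$ from $B^*$. The truncated SVD guarantees only $2\,\mathsf{OPT}$. The improvement uses that the entries of $A$ are bounded.

**Step 2.** By dynamic programming, we find a feasible solution that is a rotation of $B^*$, where the rotation almost fixes a subspace of constant dimension. We enlarge this subspace adaptively until the residual has a simple $3\times3$ block form. The constant $\sqrt3$ comes from this form.

**Step 3.** We show that it is NP-hard to decide whether some matrix from a given product family has its columns in a given subspace, or all matrices of the family are nearly orthogonal to it.

**Step 4.** We combine copies of this problem, with very different aspect ratios, into one binary matrix on which the inequalities of Step 2 are tight.

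We now state what each step proves. From here on, $\|\cdot\|$ is the spectral norm, $|x|$ is the Euclidean length of a vector, and $P_U$ is the orthogonal projection onto $U$. The constants in $O(\epsilon)$ are absolute. We often use two facts: a matrix of GF(2)-rank $r$ has at most $2^r$ distinct rows, and a matrix $M$ of real rank $k$ satisfies $\|M\|_F^2\le k\|M\|^2$.

**Step 1: Estimating the optimum.** The general problem is the following.

> **Binary Pattern Fitting**
>
> **Input:** A matrix $A\in\{0,1\}^{m\times n}$, a pattern $M\in\{0,1\}^{k\times k}$, and a nonempty set of allowed types in $[k]$ for each row and each column of $A$.
>
> **Task:** Find assignments of allowed types $\sigma:[m]\to[k]$ and $\tau:[n]\to[k]$ minimizing $\|A-B\|$, where $B_{ij}=M_{\sigma(i)\tau(j)}$.

We call such a matrix $B$ a solution. Its real rank is at most $k$.

**Theorem 4.** *For $0<\varepsilon<1$, Binary Pattern Fitting has a deterministic $(\sqrt3+\varepsilon)$-approximation algorithm with running time $(mn)^{f}$, where $f=(2k/\varepsilon)^{O(k/\varepsilon)}$.*

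**Lemma 1.** *Given an instance and $0<\epsilon<1$, one can compute in time $(mn)^{f}$, with $f=(2k/\epsilon)^{O(k/\epsilon)}$, a list of matrices of real rank at most $k$ with the following property. For every solution $B^*$, some $Y$ in the list satisfies $\|Y-B^*\|\le(1+\epsilon)\|A-B^*\|$.*

**Step 2: Rotating the optimum.** The rounding step needs only the row and column spaces of such estimates.

**Lemma 2.** *There is an algorithm that takes an instance, $0<\epsilon<1$, $t\ge1/2$, and subspaces $U\subseteq\mathbb R^m$ and $V\subseteq\mathbb R^n$ of dimension at most $k$, and outputs a solution $B$ in time $(mn)^{\mathrm{poly}(k/\epsilon)}$. If some solution $B^*$ satisfies*
$$\|A-B^*\|\le t,\qquad\|(I-P_U)B^*\|\le t,\qquad\|B^*(I-P_V)\|\le t, \tag{2}$$
*then $\|A-B\|\le(\sqrt3+O(\epsilon))t$.*

**Step 3: A hard selection problem.** A *selection system* of dimension $d$ has $\nu$ items. Item $i$ has an affine subspace $\Lambda_i\subseteq\mathbb F_2^d$ and a *tag* in $[d]$, and each tag is used $\nu/d$ times. The system also has symmetric rational $\nu\times\nu$ matrices $\Pi,\Pi'$ with $0\preceq\Pi\preceq I$ and $\Pi'^2=\Pi^2$.

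A *selection* picks $z_i\in\Lambda_i$ for every $i$. It defines $\nu\times d^2$ matrices $G$ and $H$ with unit columns:
$$G[i,(\alpha,\beta)]=\sqrt{d/\nu}\;\mathbf 1[\operatorname{tag}(i)=\beta]\,(-1)^{z_i[\alpha]},\qquad H[i,(\alpha,\beta)]=G[i,(\beta,\alpha)].$$

**Lemma 3.** *For every $\epsilon>0$ there is a power of two $d$ for which it is NP-hard to distinguish the following selection systems of dimension $d$.*

- *Yes: some selection satisfies $G^\top G=I$ and $\Pi'G=H$.*
- *No: every selection satisfies $\operatorname{tr}(G^\top\Pi G)\le\epsilon d^2$ and $\|G^\top G-I\|_F^2\le\epsilon d^2$.*

*This holds even if $4^d$ divides $\nu$ and the absolute row sums of $\Pi$ and $\Pi'$ are bounded in terms of $\epsilon$.*

**Step 4: From selections to binary matrices.** The last step transfers this gap to (1).

**Lemma 4.** *Fix a small $\epsilon>0$ and a sufficiently large $r$. From a system as in Lemma 3, with $\nu$ sufficiently large, one can compute in polynomial time an instance of (1) and a number $t>0$ such that $\mathsf{OPT}\le(1+5\epsilon)t$ in the Yes case and $\mathsf{OPT}\ge(\sqrt3-O(\epsilon))t$ in the No case.*

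**Putting together.** To prove Theorem 4, let $\epsilon$ be a small constant multiple of $\varepsilon$. Apply Lemma 1 to the instance and to its transpose. Let $U$ and $V$ range over the column spaces of the matrices in the two lists. Let $t$ range over the numbers $\frac12(1+\epsilon)^j$, $j\ge0$, up to $4\sqrt{mn}$. Run Lemma 2 on every triple and return the best solution.

If $U$ is the column space of $Y$, then $\|(I-P_U)B^*\|\le\|Y-B^*\|$. Hence some triple satisfies (2) with $t\le\max\{\frac12,(1+\epsilon)^2\mathsf{OPT}\}$. A nonzero integer matrix has norm at least one. So either $\mathsf{OPT}\ge1$ and the ratio is $\sqrt3+O(\epsilon)$, or $\mathsf{OPT}=0$ and the output has cost below one, hence zero. This proves Theorem 4.

Theorem 1 is a special case with $k=2^r$. Theorem 2 follows from Lemmas 3 and 4, since systems with bounded $\nu$ can be solved by enumeration. Sections 2–5 prove the four lemmas, Section 6 proves Theorem 3, and Section 7 gives the applications of Theorem 4.

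## 2 Proof of Lemma 1

Replacing each column of $A$ by the mean of the columns of its type gives a matrix within $\|A-B^*\|$ of $B^*$. These means cannot be learned from a few samples, because the sampling error is too large on entries very close to $0$ or $1$. We therefore push such entries further towards $0$ and $1$. The first lemma shows that this barely increases the spectral error. The second shows that the modified entries can be learned.

**Lemma 5.** *Let $Z$ have entries in $[-1,1]$ and at most $k$ distinct columns. For $\kappa>0$, put $Z'_{ij}=Z_{ij}|Z_{ij}|^\kappa$. Then $\|Z'\|\le(1+\kappa k)\|Z\|$.*

*Proof.* Discard the zero rows. Let $\rho_i$ be the length of row $i$, and let $n_j$ be the number of columns equal to column $j$. Put $\phi(u)=e^{-\kappa|u|}$ and
$$Z''_{ij}=Z_{ij}\,\phi(\ln\rho_i-\ln\sqrt{n_j}).$$
We have $\phi(u)=\mathbb E\,e^{\mathrm i\xi u}$ for a Cauchy random variable $\xi$. Thus $Z''$ is an average of matrices $DZD'$ with $D,D'$ diagonal and unitary, and $\|Z''\|\le\|Z\|$.

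For $Z_{ij}\ne0$, let $\theta=\sqrt{n_j}\,|Z_{ij}|/\rho_i\in(0,1]$. Since $|Z_{ij}|\le1$,
$$|Z_{ij}|^\kappa=\phi(\ln\theta+\ln\rho_i-\ln\sqrt{n_j}).$$
The function $\phi$ is $\kappa$-Lipschitz, so
$$|Z'_{ij}-Z''_{ij}|\le\kappa|Z_{ij}|\ln(1/\theta)\le\kappa\rho_i/\sqrt{n_j}.$$
As $\sum_j1/n_j\le k$, we get $\|Z'-Z''\|_F^2\le\kappa^2k\|Z\|_F^2\le\kappa^2k^2\|Z\|^2$. ∎

**Lemma 6.** *For $0<\kappa\le1/5$ there are $q=\kappa^{-O(1/\kappa)}$ and $\psi:\{0,\dots,q\}\to[0,1]$, with $\psi(0)=0$ and $\psi(q-h)=1-\psi(h)$, such that for all $p\in[0,1]$ and $h\sim\mathrm{Bin}(q,p)$,*
$$\big(\mathbb E(\psi(h)-p^{1+\kappa})^2\big)^{1/2}\le3\kappa p. \tag{3}$$

*Proof.* Choose an odd $q$ with $7\,(4/(\kappa\sqrt q))^\kappa\le3\kappa$, and write $\hat p=h/q$. Set $\psi(0)=\psi(1)=0$ and $\psi(h)=\hat p^{1+\kappa}$ for $2\le h<q/2$. The symmetry determines the other values.

*Case 1: $p\ge2/(\kappa\sqrt q)$.* We have $0\le x-x^{1+\kappa}\le\kappa/e$ on $[0,1]$. Applying this to $\hat p$ and $1-\hat p$ when $h>q/2$, we get $|\psi(h)-\hat p^{1+\kappa}|\le2\kappa\hat p+1/q$ for all $h$. Hence
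$$|\psi(h)-p^{1+\kappa}|\le2\kappa p+1/q+2|\hat p-p|.$$
The variance of $\hat p$ is at most $1/(4q)$, so the left side of (3) is at most $2\kappa p+2/\sqrt q\le3\kappa p$.

*Case 2: $p<2/(\kappa\sqrt q)$.* We always have $\psi(h)\le4\hat p^{1+\kappa}\mathbf 1[h\ge2]$. With $h'\sim\mathrm{Bin}(q-2,p)$, Jensen's inequality gives
$$\mathbb E\,\psi(h)^2\le32\,\mathbb E\Big[\frac{h(h-1)}{q^2}\hat p^{2\kappa}\Big]\le32p^2\,\mathbb E\Big(\frac{h'+2}q\Big)^{2\kappa}\le32p^2(p+2/q)^{2\kappa}.$$
So the left side of (3) is at most $7p(p+2/q)^\kappa\le3\kappa p$. ∎

*Proof of Lemma 1.* Let $\kappa=\epsilon/(5k)$. A $q$-tuple of columns of $A$ defines a *candidate vector*, whose $i$th entry is $\psi$ of the number of ones of the tuple in row $i$. There are at most $n^q$ candidate vectors.

Fix a solution $B^*$ with column assignment $\tau^*$ and cost $t$. Let $Z$ be obtained from $A-B^*$ by averaging the columns within each type. Averaging is an orthogonal projection, so $\|Z\|\le t$. Moreover, $|Z_{ij}|$ is the fraction of columns of type $\tau^*(j)$ on which $A$ and $B^*$ differ in row $i$.

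For each type that occurs, sample $q$ of its columns independently and uniformly. Let $Y^*$ have the resulting candidate vector in every column of that type. By Lemma 6 and the symmetry of $\psi$,
$$\mathbb E\,\|Y^*-B^*-Z'\|_F^2\le9\kappa^2\|Z\|_F^2\le9\kappa^2kt^2.$$
By Lemma 5, some outcome satisfies $\|Y^*-B^*\|\le(1+4\kappa k)t$. Thus some span $U$ of at most $k$ candidate vectors satisfies
$$\|(I-P_U)B^*\|\le(1+\epsilon)t. \tag{4}$$
The slack $\epsilon t/5$ lets us round the values of $\psi$ to rationals, since either $t\ge1$ or only the values $0$ and $1$ are used.

The algorithm lists the at most $n^{qk}$ tuples of $k$ candidate vectors. The list in Lemma 1 is given in this implicit form: a tuple stands for all matrices whose columns are taken from it, and $Y^*$ is one of these. The proof of Theorem 4 lets $U$ range over the spans of the tuples and uses only (4), so the column assignments are never enumerated. ∎

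## 3 Proof of Lemma 2

Let $\sigma^*,\tau^*$ be the assignments of $B^*$, and put $\eta=\epsilon/(mn)$. An allowed row assignment $\sigma$ is a *twin* of $\sigma^*$ over a subspace $W$ if there is an orthogonal matrix $O$ with
$$O\,\mathbf 1_{(\sigma^*)^{-1}(a)}=\mathbf 1_{\sigma^{-1}(a)}\ \text{ for all }a\in[k],\qquad\|(O-I)P_W\|\le\eta .$$
Since $O$ is orthogonal, we then also have $\|P_W(O-I)\|\le\eta$. Twins of column assignments are defined in the same way.

**Lemma 7.** *Given $W$ of dimension $w$, one can compute in time $(m/\eta)^{O(k(w+1))}$ a list that contains a twin over $W$ of every allowed row assignment.*

*Proof.* Let the columns of $N$ be an orthonormal basis of $W$. Round the entries to multiples of $\eta/(2m)$ to obtain $N'$ with $\|N-N'\|\le\eta/2$. The *signature* of $\sigma$ consists of the numbers $|\sigma^{-1}(a)|$ and the vectors $N'^\top\mathbf 1_{\sigma^{-1}(a)}$ for $a\in[k]$. It is a sum of contributions of single rows, and the partial sums take $(m/\eta)^{O(k(w+1))}$ values. Dynamic programming over the rows finds one allowed assignment for each attainable signature.

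Suppose $\sigma$ and $\sigma^*$ have the same signature. Then the columns of $N'$ together with the $k$ indicator vectors have the same Gram matrix for both. So some orthogonal $O$ maps one family to the other. It satisfies $ON'=N'$, and hence $\|(O-I)N\|\le\eta$. ∎

**The algorithm.** Round the singular values of $A$ down to multiples of $\epsilon t$, and call the result $\tilde A$. By (2), at most $k$ singular values exceed $t$; if there are more, return any solution. Thus $\tilde A$ has at most $k+1/\epsilon+1$ distinct singular values, counting zero.

(On a Turing machine, we use an approximate SVD whose orthogonal factors are rational, obtained by rounding the vectors in their Householder factorizations. We need only $\|A-\tilde A\|=O(\epsilon t)$ and the two properties of the singular values just stated.)

Call a pair of subspaces $(U',V')$ *closed* if $\tilde AV'\subseteq U'$ and $\tilde A^\top U'\subseteq V'$. Adding one vector to a closed pair and closing it again raises each dimension by at most $k+1/\epsilon+1$, because this bounds the degrees of the minimal polynomials of $\tilde A\tilde A^\top$ and $\tilde A^\top\tilde A$.

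Let $(U_0,V_0)$ be the smallest closed pair containing $U$, $V$, and the singular vectors of $\tilde A$ with singular value above $t$. For $j=0,\dots,\lceil k/\epsilon^2\rceil-1$, do the following.

1. Guess a twin $\sigma_j$ of $\sigma^*$ over $U_j$.
2. Add the $k$ indicator vectors of $\sigma_j$ to $U_j$ and close the pair, obtaining $(U_{j+1},V_{j+1})$.
3. Guess a twin $\tau_j$ of $\tau^*$ over $V_{j+1}$, and record the solution given by $\sigma_j,\tau_j$.

Guessing means trying every member of the list from Lemma 7. We output the best recorded solution. All dimensions are $\mathrm{poly}(k/\epsilon)$, which gives the running time.

**Analysis.** Consider a branch in which all guesses are correct. By (2),
$$\sum_j\|B^*(P_{V_{j+1}}-P_{V_j})\|_F^2\le\|B^*(I-P_{V_0})\|_F^2\le kt^2 .$$
Fix a round $j$ whose term is at most $\epsilon^2t^2$. Its solution has the form $B=OB^*O'^\top$, where $O$ and $O'$ come from the two twins. Write $P=P_{U_j}$, $Q=P_{V_j}$, $P^\perp=I-P$, $Q^\perp=I-Q$, and
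$$F=P\tilde AQ-B.$$
Below, $\approx$ and $\lesssim$ hide errors of norm $O(\epsilon t)$. By the choice of $\eta$, replacing $OP$ or $PO$ by $P$ causes only such errors. The same holds for $O'$ and the projection onto any subspace of $V_{j+1}$. Therefore
$$\|P^\perp F\|\lesssim t,\qquad\|FQ^\perp\|\lesssim t,\qquad B(P_{V_{j+1}}-Q)\approx0. \tag{5}$$
By closedness, $\tilde A=P\tilde AQ+N$, where $N=P^\perp\tilde AQ^\perp$ has norm at most $t$. Hence
$$F\approx O(A-B^*)O'^\top-P^\perp ONO'^\top Q^\perp .$$
For vectors $u,v$ of length at most one, this gives
$$u^\top Fv\lesssim t\,\big(|u||v|+|P^\perp u||Q^\perp v|\big). \tag{6}$$

Take unit vectors $x=x_0+x_1+x_2$ and $y=y_0+y_1+y_2$, decomposed as follows (note the different orders):
$$x_0\in U_j,\quad x_1\in U_{j+1}\cap U_j^\perp,\quad x_2\in U_{j+1}^\perp;\qquad y_0\in V_j,\quad y_1\in V_{j+1}^\perp,\quad y_2\in V_{j+1}\cap V_j^\perp .$$
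The columns of $B$ lie in $U_{j+1}$, so $x_2^\top B=0$. By (5), $By_2\approx0$. Since both pairs are closed,
$$x^\top(A-B)y\approx(x_0+x_1)^\top F(y_0+y_1)+x_1^\top Ny_2+x_2^\top Ny_1 .$$
We split the first term as
$$(x_0+\tfrac13x_1)^\top F(y_0+\tfrac13y_1)+\tfrac23\,x_1^\top F(y_0+\tfrac23y_1)+\tfrac23\,(x_0+\tfrac23x_1)^\top Fy_1 .$$
Apply (6) to the first summand and (5) to the other two. Up to $O(\epsilon)$, the value $x^\top(A-B)y/t$ is at most
$$|x_0+\tfrac13x_1||y_0+\tfrac13y_1|+\tfrac19|x_1||y_1|+\tfrac23|x_1||y_0+\tfrac23y_1|+\tfrac23|y_1||x_0+\tfrac23x_1|+|x_1||y_2|+|y_1||x_2| .$$
Put $c=\sqrt3-1$. We use $2\alpha\beta\le\alpha^2/\lambda+\lambda\beta^2$ with $\lambda=1$ on the first two products, $\lambda=c$ on the next two, and $\lambda=\sqrt3$ on the last two. The sum is then at most $\frac12(g(x)+g(y))$, where
$$g(x)=(1+c)|x_0|^2+\Big(\frac29+\frac49\Big(c+\frac1c\Big)+\frac1{\sqrt3}\Big)|x_1|^2+\sqrt3\,|x_2|^2 .$$
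As $c+1/c=(3\sqrt3-1)/2$, all three coefficients equal $\sqrt3$. Thus $\|A-B\|\le(\sqrt3+O(\epsilon))t$. ∎

## 4 Proof of Lemma 3

A Label Cover instance consists of a regular graph $(V,E)$ and, for each edge $e$ and endpoint $v$, a map $\pi_{ev}:[R]\to[R']$. A labeling $\ell:V\to[R]$ satisfies $e=uv$ if $\pi_{eu}(\ell(u))=\pi_{ev}(\ell(v))$. We use the following form of Khot's Smooth Label Cover [13].

**Proposition 1** ([12]; see [5, Theorem 2.1]). *For all $\zeta,\gamma>0$ there are $R,R'$, and a number $D$ depending only on $\zeta$, such that it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a $\zeta$ fraction of the edges. This holds for instances with the following properties.*

- *For every $v$ and all $\ell\ne\ell'$, at most a $\gamma$ fraction of the edges $e$ at $v$ have $\pi_{ev}(\ell)=\pi_{ev}(\ell')$.*
- *Every preimage $\pi_{ev}^{-1}(j)$ has at most $D$ elements.*
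- *Every set of $\delta|V|$ vertices spans at least $\delta^2|E|/2$ edges.*

Set $\theta=\epsilon/16$ and $\zeta=\theta^{12}/256$. We choose a small $\gamma$ and a large integer $h$ below, depending on $\theta$ and $D$. For $w=(w_v)_{v\in V}$ with $w_v\in\mathbb R^R$, let $\pi_{ev}w_v\in\mathbb R^{R'}$ be obtained by summing over preimages. Define symmetric matrices $\Delta$ and $\Pi_0$ by
$$w^\top\Delta w=|V|\;\mathbb E_{e=uv}\,|\pi_{eu}w_u-\pi_{ev}w_v|^2,\qquad\Pi_0=\Big(I-\frac{\Delta}{4D}\Big)^h .$$
The absolute row sums of $\Delta$ are at most $4D$. So $0\preceq\Pi_0\preceq I$, and the absolute row sums of $\Pi_0$ are at most $2^h$. The indicator vector of a satisfying labeling is fixed by $\Pi_0$. The next claim is a robust version of the decoding argument of [5, 12].

**Claim 1.** *In the No case, every $y$ with $\|y_v\|_1\le1$ for all $v$ satisfies $y^\top\Pi_0y\le4\theta|V|$.*

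*Proof.* Suppose not, and let $w=\Pi_0y$. Then $\mathbb E_v\|w_v\|_\infty>4\theta$ and $\mathbb E_v|w_v|^2\le1$. Since $\lambda(1-\lambda)^{2h}\le1/(2h)$ on $[0,1]$, we also have $w^\top\Delta w\le2D|V|/h$.

Let $V_0$ consist of the vertices with $\|w_v\|_\infty\ge\theta$ and $|w_v|\le1/\theta$. The other vertices contribute at most $2\theta$ to $\mathbb E_v\|w_v\|_\infty$. Hence $|V_0|\ge2\theta^2|V|$, and $V_0$ spans at least $2\theta^4|E|$ edges. For $v\in V_0$, put
$$S_v=\{\ell:|w_v(\ell)|\ge\theta/4\},\qquad S'_v=\{\ell:|w_v(\ell)|\ge\theta/(4D)\}.$$
Their sizes are at most $16/\theta^4$ and $16D^2/\theta^4$. Call an edge $e=uv$ inside $V_0$ *good* if its two maps are injective on $S'_u$ and $S'_v$, and $|\pi_{eu}w_u-\pi_{ev}w_v|<\theta/4$. For $\gamma$ small and $h$ large, a union bound and Markov's inequality leave at least $\theta^4|E|$ good edges.

On a good edge, take $\ell$ with $|w_u(\ell)|\ge\theta$, and let $j=\pi_{eu}(\ell)$. The $j$th coordinate of $\pi_{eu}w_u$ has absolute value at least $3\theta/4$. So that of $\pi_{ev}w_v$ has absolute value at least $\theta/2$. The labels outside $S'_v$ contribute at most $\theta/4$ to it, and at most one label of $S'_v$ maps to $j$. Thus some label of $S_v$ maps to $j$.

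Labeling each $v\in V_0$ uniformly from $S_v$ therefore satisfies, in expectation, at least a $\theta^4(\theta^4/16)^2=\zeta$ fraction of the edges. This is a contradiction. ∎

**The selection system.** Let $d\ge2^{R+3}/\epsilon$ be a power of two. The items are the triples $(v,x,\beta)$, where $v\in V$, $x=(x_1,\dots,x_R)\in(\mathbb F_2^d)^R$, and $\beta\in[d]$ is the tag. Thus $\nu=|V|2^{Rd}d$, which is divisible by $4^d$ because we may assume $R\ge2$. The affine subspace of an item is
$$\Lambda_{(v,x,\beta)}=\Big\{\sum_{\ell\in F}x_\ell\ :\ F\subseteq[R],\ |F|\text{ odd}\Big\}.$$
Let $\Phi$ have a column for each tuple $(v,\ell,\alpha,\beta)$. This column equals $2^{-Rd/2}(-1)^{x_\ell[\alpha]}$ on the items $(v,x,\beta)$, and zero elsewhere. These columns are orthonormal. Let $\mathsf S$ be the permutation matrix of $(\alpha,\beta)\mapsto(\beta,\alpha)$, and put
$$\Pi=\Phi(\Pi_0\otimes I)\Phi^\top,\qquad\Pi'=\Phi(\Pi_0\otimes\mathsf S)\Phi^\top .$$
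These matrices are symmetric and rational, have bounded absolute row sums, and satisfy $0\preceq\Pi\preceq I$ and $\Pi'^2=\Pi^2$.

**Yes case.** Given a satisfying labeling $\ell$ with indicator vector $y$, select $x_{\ell(v)}$ at the item $(v,x,\beta)$. Then $G=|V|^{-1/2}\Phi(y\otimes I)$. Hence $G^\top G=I$ and $\Pi'G=G\mathsf S=H$.

**No case.** Fix a selection, and represent each selected vector by an odd set $F$. For fixed $v$ and $\beta$, let $f_F(x)$ indicate that the item $(v,x,\beta)$ uses $F$. The Fourier coefficients of $f_F$ are indexed by subsets of $[R]\times[d]$. By Parseval's identity, $\sum_F\sum_S\hat f_F(S)^2=1$.

The entry of $\Phi^\top G$ in row $(v,\ell,\alpha',\beta)$ and column $(\alpha,\beta)$ is
$$|V|^{-1/2}\sum_F\hat f_F\big((F\times\{\alpha\})\,\triangle\,\{(\ell,\alpha')\}\big),$$
and entries with different tags vanish. The empty set occurs only for $F=\{\ell\}$ and $\alpha'=\alpha$. These terms form a matrix whose column $(\alpha,\beta)$ is $|V|^{-1/2}y^\beta\otimes e_{(\alpha,\beta)}$, where $y^\beta_v(\ell)=\mathbb Ef_{\{\ell\}}$. Claim 1 applies to each $y^\beta$.

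For fixed $F$, a nonempty set arises from at most two triples $(\alpha,\ell,\alpha')$. Indeed, it has at most two distinct second coordinates, one of them is $\alpha$, and $\alpha$ determines $(\ell,\alpha')$. By Cauchy–Schwarz over $F$, the terms with nonempty sets form a matrix of squared Frobenius norm at most $2^{R+1}d$. Consequently
$$\operatorname{tr}(G^\top\Pi G)\le8\theta d^2+2^{R+2}d\le\epsilon d^2 .$$

Finally, $G^\top G$ has unit diagonal and vanishes between different tags. For $\alpha\ne\alpha'$, its entry at $((\alpha,\beta),(\alpha',\beta))$ is $\mathbb E_v\sum_F\hat f_F(F\times\{\alpha,\alpha'\})$. The same estimate gives $\|G^\top G-I\|_F^2\le2^{R+1}d\le\epsilon d^2$. ∎

## 5 Proof of Lemma 4

We start with three tools. The first lets us add a known matrix of constant rank to every solution. Here $\oplus$ denotes addition over GF(2).

**Lemma 8.** *Fix $r_0,r_1$. Given binary $m\times n$ matrices $A,B_0$ with $\operatorname{rank}(B_0)\le r_0$, one can construct in polynomial time an instance of (1) with $r=r_0+r_1$ whose optimum equals*
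$$\min\{\|A-B\|\ :\ B=B_0\oplus B',\ \operatorname{rank}(B')\le r_1\}.$$

*Proof.* Write $B_0=XY$ over GF(2), with inner dimension $r_0$. For a binary matrix $M$, obtain $\bar M$ from $\begin{pmatrix}I&Y\\X&M\end{pmatrix}$ by repeating each of the first $r_0$ rows and columns $2^{r+3}mn+1$ times. Then $\operatorname{rank}(\bar M)=r_0+\operatorname{rank}(M\oplus B_0)$. The instance is $\bar A$. Each feasible $B$ gives a solution $\bar B$ of the same cost.

Conversely, an optimal solution for $\bar A$ is within $2\sqrt{mn}$ of $\bar B_0$. Their difference has real rank at most $2^{r+1}$, so it has at most $2^{r+3}mn$ nonzero entries. Hence the two matrices agree on some copy of each repeated row and column. The optimal solution therefore has a submatrix $\begin{pmatrix}I&Y\\X&B\end{pmatrix}$. This $B$ is feasible and costs no more. ∎

The second tool simulates fractional entries.

**Lemma 9.** *For a prime $q$ and $p\in[0,1]$, define a binary matrix on $\mathbb Z_q\times\mathbb Z_q$ by $\Omega^q_p[x,y]=\mathbf 1[(xy\bmod q)<pq]$. Then $\|\Omega^q_p-p\mathbf 1\mathbf 1^\top\|\le\omega(q)\,q$, where $\omega(q)=O(\log q/\sqrt q)$.*

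*Proof.* Expand the indicator of the interval in characters of $\mathbb Z_q$. The constant coefficient is within $1/q$ of $p$. For $0<|\xi|\le q/2$, the coefficient at $\xi$ has absolute value at most $1/(2|\xi|)$, and the matrix $(e^{2\pi\mathrm i\xi xy/q})_{x,y}$ has norm $\sqrt q$. ∎

The third tool is a triangular matrix that behaves like a positive semidefinite one.

**Lemma 10.** *For every $\epsilon>0$ there are $N$ and a nonnegative, strictly lower triangular $N\times N$ matrix $T$ such that $\|T\|\le1$, $\frac1N\sum_{s,s'}T_{ss'}\ge1-\epsilon$, and $\|T-T_0\|\le\epsilon$ for some symmetric $T_0$ with $0\preceq T_0\preceq I$.*

*Proof.* Let $h=\sum_{j<N}1/j$ and $T_{ss'}=1/(h(s-s'))$ for $s>s'$. All row and column sums are at most one, and the average row sum is at least $1-1/h$. Hilbert's inequality gives $\|T-T^\top\|\le\pi/h$.

For $0<u<1$, the symbol of the Toeplitz matrix $K_u=(u^{|s-s'|})$ is the Poisson kernel, so $K_u\succeq\frac{1-u}{1+u}I$. Therefore
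$$h(T+T^\top)=\int_0^1\frac{K_u-I}u\,du\succeq-(2\ln2)I.$$
Take $T_0$ to be the positive part of $(T+T^\top)/2$, and choose $N$ with $h\ge3/\epsilon$. ∎

### 5.1 The construction

Put $a=(3-\sqrt3)/2$, $c=\sqrt3-1$ and $b=\sqrt{1-c^2}$. Consider
$$M_0=\begin{pmatrix}-c&b\\b&c\end{pmatrix},\qquad M_1=\begin{pmatrix}a&b\\b&c-1\end{pmatrix},\qquad M_2=\begin{pmatrix}a&b&0\\b&c&1\\0&1&0\end{pmatrix}.$$
The eigenvalues of $M_0$ are $\pm1$, and those of $M_1$ are $1$ and $-a$. The matrix $M_2$ has eigenvalue $\sqrt3$, with eigenvector $(b/(\sqrt3-a),\,1,\,1/\sqrt3)$. In the Yes case the residual will behave like a mixture of $M_0$ and $M_1$. In the No case it will contain $M_2$.

Take $d$ from Lemma 3 and $N,T$ from Lemma 10, and put $r_1=2dN$. We then choose, in this order, a large constant integer $\Gamma\ge4d^2$, a large constant prime $K$, and a prime $q$ polynomial in $\nu$. The notation $o(\cdot)$ refers to $\nu\to\infty$. Except in $O(\epsilon)$, implied constants may depend on $\epsilon,\Gamma,K$.

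**Base rows and columns.** For each $s\in[N]$ there are four groups of $\nu$ base rows, called *fixed*, *free*, *sink* and *anchor*. There are four such groups of base columns as well.

Free and sink groups are indexed by the items. A fixed group is split evenly into *kinds* $(\alpha,\beta)\in[d]^2$, and an anchor group is split evenly into kinds $u\in\mathbb F_2^{2d}$. Sink rows have *level* $N+1$, sink columns have level $0$, and the other groups have level $s$. Every row or column that is not a sink has a *list* of labels, which is an affine subspace of $\mathbb F_2^{2d}$:

| | list of a row | list of a column |
|---|---|---|
| fixed, kind $(\alpha,\beta)$ | $\{(0,e_\beta)\}$ | $\{(e_\alpha,0)\}$ |
| free, item $i$ with tag $\beta$ | $\Lambda_i\times\{e_\beta\}$ | $\{e_\beta\}\times\Lambda_i$ |
| anchor, kind $u$ | $\{u\}$ | $\{u\}$ |

Let $U$ be the $\nu\times d^2$ matrix whose columns are the normalized indicators of the fixed kinds. We define two base matrices $C$ and $W$, both zero on anchors. In the order fixed, free, sink,
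$$C=\begin{pmatrix}(-cI+(a+c)T)\otimes UU^\top&0&0\\0&-T\otimes\Pi'&I\otimes(I-\Pi)\\0&I\otimes(I-\Pi)&0\end{pmatrix},$$
where the first tensor factor is indexed by $s$. The entrywise absolute value $\operatorname{abs}(C)$ has norm bounded in terms of $\epsilon$.

The nonzero entries of $W$ join a row and a column of the same level. They are:

- $cd/\nu$ between a free row and a free column;
- $bd^{3/2}/\nu$ between a free row with tag $\beta$ and a fixed column of kind $(\cdot,\beta)$;
- $bd^{3/2}/\nu$ between a fixed row of kind $(\alpha,\cdot)$ and a free column with tag $\alpha$.

Suppose the rows and columns of one level receive labels $u_i,v_j$ from their lists. The free rows then define a selection with matrix $G$, and the free columns define a selection with matrix $H$. Comparing entries shows that, on the fixed and free groups,
$$\big(W_{ij}(-1)^{\langle u_i,v_j\rangle}\big)_{ij}=\begin{pmatrix}0&b\,UH^\top\\b\,GU^\top&c\,GH^\top\end{pmatrix}. \tag{7}$$

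**Copies.** Replace each base row of level $s$ by $\nu^{2s}Kq$ copies, and each base column of level $s$ by $\nu^{2(N+1-s)}Kq$ copies. Give every copy a *colour* in $\mathbb Z_K$ and a *phase* in $\mathbb Z_q$, so that all pairs occur equally often among the copies of each base row or column. Put
$$\mu=\nu^{N+1}Kq,\qquad t=\nu\mu/\Gamma .$$
Let $J$ and $J'$ be the isometries that spread each base coordinate evenly over its copies, for rows and columns respectively. We use the same letters for their restrictions to a group. Write $M^\uparrow=JMJ'^\top$. Between row level $s$ and column level $s'$, the entries of $tM^\uparrow$ are $\nu^{1-(s-s')}M_{ij}/\Gamma$. In particular, all entries of $tC^\uparrow$ and $tW^\uparrow$ lie in $[-\frac12,\frac12]$.

A position is *diagonal*, *lower* or *upper* if $s=s'$, $s>s'$ or $s<s'$, respectively. A diagonal position is a *check* with value $e$ if its row or its column is an anchor, and $\langle u,v\rangle=e$ for all labels $u,v$ in the two lists.

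At a position with colours $x,y$, let $f$ and $w$ be the entries of $tC^\uparrow$ and $tW^\uparrow$. Define a binary matrix $B_0$ and a matrix $A'$ with entries in $[0,1]$ as follows.

| position | $B_0$ | $A'$ |
|---|---|---|
| check with value $e$ | $0$ | $e$ |
| other diagonal | $\Omega^K_{1/2-w}[x,y]$ | $\frac12+f$ |
| lower | $\Omega^K_{1/2}[x,y]$ | $B_0+f+\lvert f\rvert(1-2B_0)$ |
| upper | $0$ | $0$ |

Obtain $A$ by replacing each entry $p$ of $A'$ by the entry of $\Omega^q_p$ at the two phases. This does not change entries equal to $0$ or $1$. The matrix $A'$ splits into constant $q\times q$ blocks, whose number is polynomial in $\nu$ and independent of $q$. Since $t\ge q$, Lemma 9 gives $\|A-A'\|\le\epsilon t$ for a suitable $q=\mathrm{poly}(\nu)$.

**Difference rows and columns.** Different copies of a free row could use different labels, and we need to penalize this. Take a free base row with $\rho$ copies. For each unordered pair $\{i,i'\}$ of its copies with different colours, append $\lfloor t^2/\rho\rfloor$ *difference columns*. In such a column, $B_0$ is the indicator of the rows with the colour of $i'$, and $A=B_0+e_i-e_{i'}$, which is binary. Let $L$ be the matrix of all these vectors $(e_i-e_{i'})/t$.

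On the copies of one base row, $LL^\top$ is a multiple of the Laplacian of a balanced complete $K$-partite graph. The nonzero eigenvalues of this Laplacian are $\rho$ and $\rho(1-1/K)$. Since $\rho=o(t^2)$, for large $K$ we have, on the free rows,
$$(1-\epsilon)(I-JJ^\top)\preceq LL^\top\preceq I-JJ^\top . \tag{8}$$
Append *difference rows* for the free columns in the same way, with matrix $L'^\top$. Where difference rows meet difference columns, set $A=B_0=0$.

The *class* of a copy consists of $s$, its group, and its kind or list. The number of classes is bounded in terms of $d$ and $N$. A row of $B_0$ is determined by its class and colour, or by one colour if it is a difference row. So $\operatorname{rank}(B_0)\le r_0$ for every large enough constant $r_0$.

The construction takes polynomial time. By Lemma 8, it remains to bound $\|A-B\|$ for $B=B_0\oplus B'$ with $\operatorname{rank}(B')\le r_1$.

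Call a position *faulty* if it is a check where $B'$ has the wrong value, or if it is not diagonal and $B'$ equals $1$ there. The second case includes positions in difference rows and columns. We write $\circ$ for the entrywise product.

**Claim 2.** *If $K$ is large enough, then for every $B'$ of rank at most $r_1$,*
$$A-B=t\begin{pmatrix}C^\uparrow+W^\uparrow\circ(-1)^{B'}&L\\L'^\top&0\end{pmatrix}+F+E, \tag{9}$$
*where $\|E\|\le3\epsilon t$, and $F$ is $\pm1$ at faulty positions and zero elsewhere.*

*Proof.* On checks, upper positions, and difference rows and columns, the identity holds with no error. There are three sources of error. The first is $A-A'$.

At a diagonal position that is not a check, $A'-B=f+(\frac12-B_0)(-1)^{B'}$. A rectangle formed by two classes of the same level has area at most $\Gamma^2t^2$. On it, the matrix with entries $\frac12-B_0-w$ has norm at most $\omega(K)\Gamma t$, by Lemma 9. Multiplying entrywise by $(-1)^{B'}$ increases the norm by a factor of at most $2^{r_1}$, since $B'$ has at most that many distinct rows. For large $K$, the sum over all these rectangles is at most $\epsilon t$.

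At a lower position, $A'-B=f+(B_0-B)+|f|(1-2B_0)$. The middle term is the entry of $F$. Since $f$ does not depend on the colours, the last terms form a Kronecker product with the factor $\mathbf 1\mathbf 1^\top-2\Omega^K_{1/2}$. Its norm is at most $2\omega(K)\,t\,\|\operatorname{abs}(C)\|\le\epsilon t$. ∎

### 5.2 The Yes case

Label all copies according to the selection from Lemma 3. Let $B'_{ij}=\langle u_i,v_j\rangle$ on diagonal positions and $B'_{ij}=0$ elsewhere. Then $\operatorname{rank}(B')\le2dN=r_1$, and no position is faulty.

The top left block in (9) is $M^\uparrow$, where $M$ is the sum of $C$ and one block (7) for each level. Since $J^\top L=0$ and $J'^\top L'=0$, the block matrix in (9) is an orthogonal direct sum of $M^\uparrow$, $L$ and $L'^\top$. The last two have norm at most one.

The matrices $G$ and $H$ have orthonormal columns with a common span $\mathcal L$. We have $\Pi'G=H$ and, after permuting columns, $\Pi'H=G$. Hence $\Pi$ is the identity on $\mathcal L$, and $\mathcal L^\perp$ is invariant under $\Pi'$. In the bases $(U,G)$ for rows and $(U,H)$ for columns, $M$ acts as $d^2$ copies of
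$$\begin{pmatrix}-cI+(a+c)T&bI\\bI&cI-T\end{pmatrix}=M_0\otimes(I-T)+M_1\otimes T .$$
With $T_0$ in place of $T$, this is orthogonally equivalent to a direct sum of convex combinations of $M_0$ and $M_1$. So its norm is at most $1+2\epsilon$.

Each vector of an eigenbasis of $\Pi'$ in $\mathcal L^\perp$, with eigenvalue $\lambda$, contributes the block
$$\begin{pmatrix}-\lambda T&(1-|\lambda|)I\\(1-|\lambda|)I&0\end{pmatrix}$$
on the free and sink groups. Its norm is at most one. The rest of $M$ is zero. By Claim 2, $\|A-B\|\le(1+5\epsilon)t$.

### 5.3 The No case

Let $B=B_0\oplus B'$ with $\operatorname{rank}(B')\le r_1$. We may assume $\|A-B\|\le2t$. We first show that $B'$ almost respects the lists.

**Claim 3.** *There are $O(t^2)$ faulty positions. At most $\kappa_1t^2$ of them are checks, where $\kappa_1$ depends only on $d$ and $N$.*

*Proof.* The checks form a union of class rectangles. On each of them $A$ is constant and $B=B'$. So the restriction of $A-B$ has real rank at most $2^{r_1}$, and hence at most $2^{r_1}(2t)^2$ nonzero entries. This proves the second statement.

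There are $9N\Gamma^2t^2$ diagonal positions, so Claim 2 with $B'=0$ gives $\|A-B_0\|=O(t)$. Thus $B-B_0$ has norm $O(t)$ and constant real rank. It follows that $B'$ has $O(t^2)$ ones. ∎

For $1\le s'\le s\le N$, the block with row level $s$ and column level $s'$ has $9\Gamma^2t^2\nu^{2(s-s')}$ positions. So for large $\nu$, at most a fraction $\delta=\kappa_1/\Gamma^2$ of each such block is faulty.

**Claim 4.** *If $\Gamma$ is large enough, the copies can be given labels $u_i,v_j$ from their lists so that $B'_{ij}=\langle u_i,v_j\rangle$ on all but a $\kappa_2\delta$ fraction of the diagonal positions. Here $\kappa_2$ depends only on $d$ and $N$.*

*Proof.* Consider only the levels in $[N]$. Independently pick a uniformly random *representative* from each class of anchor rows and each class of anchor columns. Call a row or column *bad* if it meets a representative in a faulty diagonal or lower position, and *good* otherwise.

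Each anchor class makes up a $1/(3\cdot4^d)$ fraction of its level. So the probability that some representative is bad, and the expected fraction of bad rows or columns in each level, are at most $\delta$ times a function of $d,N$. For large $\Gamma$, we can therefore choose good representatives such that at most a $\kappa_2\delta/2$ fraction of the rows, and of the columns, of each level is bad.

Let $Z$ be the $r_1\times r_1$ submatrix of $B'$ on the representatives whose kinds are unit vectors, ordered by level. It is block upper triangular with identity blocks on the diagonal, and so is its inverse over GF(2). Since $\operatorname{rank}(B')\le r_1$,
$$B'_{ij}=a_iZ^{-1}b_j,$$
where $a_i$ is row $i$ restricted to the columns of $Z$, and $b_j$ is column $j$ restricted to the rows of $Z$.

If $i$ and $j$ are good and have level $s$, then $a_i$ vanishes on levels below $s$, and $b_j$ vanishes on levels above $s$. Hence $B'_{ij}=\langle u_i,v_j\rangle$, where $u_i$ and $v_j$ are the level $s$ parts of $a_i$ and $b_j$.

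The representative column of kind $v$ has $v_j=v$. So if the form $\langle\cdot,v\rangle$ is constant on the list of a good row $i$, the corresponding check shows that it takes this constant value at $u_i$. These forms cut out the list, so $u_i$ lies in it. The same holds for good columns. Give the bad rows and columns arbitrary labels from their lists. ∎

Let $\mathcal M$ be the block matrix in (9), with $\langle u_i,v_j\rangle$ in place of $B'_{ij}$. The entries of $W^\uparrow$ are at most $d^2/(\nu\mu)$, and there are $9N(\nu\mu)^2$ diagonal positions. So this replacement changes the matrix by at most $6d^2\sqrt{N\kappa_2\delta}$ in Frobenius norm. We choose $\Gamma$ to make this at most $\epsilon$; the choice does not depend on $K$. Thus
$$\|A-B-t\mathcal M-F\|\le4\epsilon t. \tag{10}$$

**Test matrices.** Suppose each free base row of level $s$ has $\rho$ copies. Split the copies into $\rho$ full sets of items. Their labels give $\rho$ selections. Stack the corresponding matrices $G$ and divide by $\sqrt\rho$ to obtain $G_s$. Define $H_s$ from the free columns in the same way.

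Both matrices have unit columns. Identity (7) holds for $W^\uparrow$ with $G_s,H_s$ in place of $G,H$, and with $JU$ and $J'U$ in place of $U$ for rows and columns. The matrices $J^\top G_s$ and $G_s^\top G_s$ are averages of $G$ and $G^\top G$ over the $\rho$ selections. By convexity,
$$\operatorname{tr}(G_s^\top J\Pi J^\top G_s)\le\epsilon d^2,\qquad\|G_s^\top G_s-I\|_F^2\le\epsilon d^2, \tag{11}$$
and likewise for $H_s$.

Let $S_s$ be the submatrix of $\mathcal M$ on the free rows of level $s$ and on their sink and difference columns. Then $S_sS_s^\top=J(I-\Pi)^2J^\top+LL^\top$ on these rows. By (8),
$$(1-\epsilon)I-2J\Pi J^\top\preceq S_sS_s^\top\preceq I.$$
Together with (11), this gives
$$(1-3\epsilon)d^2\le\|S_s^\top G_s\|_F^2\le d^2. \tag{12}$$
Let $S'_s$ be the submatrix on the free columns of level $s$ and on their sink and difference rows. The same bounds hold for $S'_sH_s$.

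Let $\xi$ be the positive unit eigenvector of $M_2$ with eigenvalue $\sqrt3$. Define matrices $X$ and $Y$ with $d^2$ columns, whose rows are indexed by the rows and the columns of $A$ respectively. They vanish on anchors, and for each $s$ they have the following blocks.

| | fixed | free | sink and difference |
|---|---|---|---|
| $\sqrt N\,X$ | $\xi_1JU$ | $\xi_2G_s$ | $\xi_3S'_sH_s$ |
| $\sqrt N\,Y$ | $\xi_1J'U$ | $\xi_2H_s$ | $\xi_3S_s^\top G_s$ |

Then $\|X\|_F,\|Y\|_F\le d$. The contributions to $d^{-2}\operatorname{tr}(X^\top\mathcal MY)$ are as follows.

- The fixed–fixed blocks give at least $\xi_1^2(-c+(a+c)(1-\epsilon))$, by Lemma 10.
- The fixed–free and free–fixed blocks give exactly $2b\xi_1\xi_2$.
- The free–free blocks within levels give at least $c\xi_2^2(1-\epsilon)$. Indeed, $G_s^\top G_s-I$ and $H_s^\top H_s-I$ have trace zero, so (11) gives $\operatorname{tr}(G_s^\top G_sH_s^\top H_s)\ge(1-\epsilon)d^2$.
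- The free–free blocks between levels give at least $-\epsilon$. Indeed, $|x^\top\Pi'y|\le|\Pi^{1/2}x|\,|\Pi^{1/2}y|$ for all $x,y$, so (11) gives $|\operatorname{tr}(G_s^\top J\Pi'J'^\top H_{s'})|\le\epsilon d^2$.
- The blocks $S_s$ and $S'_s$ give at least $2\xi_2\xi_3(1-3\epsilon)$, by (12).

The total is at least $\xi^\top M_2\xi-O(\epsilon)=\sqrt3-O(\epsilon)$.

It remains to show that $\operatorname{tr}(X^\top FY)=\sum_{ij}F_{ij}\langle X_i,Y_j\rangle$ is $o(t)$, where $X_i,Y_j$ denote rows of $X,Y$. Checks contribute nothing, because $X$ and $Y$ vanish on anchors. There are $O(t^2/\nu^2)$ upper positions, so that part of $F$ has Frobenius norm $o(t)$.

If $i$ is one of $\rho$ copies of a base row, then $|X_i|=O(1/\sqrt{\nu\rho})$. For sink rows, this uses the bounded row sums of $\Pi$. If $i$ is a difference row, then $|X_i|=o(1/t)$. The same bounds hold for $Y$. Hence $|\langle X_i,Y_j\rangle|=o(1/t)$ at every lower position and at every position in a difference row or column. By Claim 3, these positions contribute $o(t)$.

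By (10), $\|A-B\|\ge d^{-2}\operatorname{tr}(X^\top(A-B)Y)\ge(\sqrt3-O(\epsilon))t$ for large $\nu$. This proves Lemma 4. ∎

## 6 Proof of Theorem 3

For a cubic graph on $n$ vertices and $x\in\{\pm1\}^n$, let $u(x)$ be the fraction of edges that $x$ does not cut. Max-Cut is APX-hard on cubic graphs [1]. So there is $\eta>0$ for which it is NP-hard to minimize $u$ within additive error $\eta$. Let $p'=p/(p-1)$. For $c>0$, define
$$\phi(x)=\max_{\mathbb E_i|y_i|^{p'}=1}\Big(|\mathbb E_i\,x_iy_i|^{p'}+c\;\mathbb E_{ij\in E}\Big|\frac{y_i+y_j}2\Big|^{p'}\Big).$$

**Claim 5.** *There is $c_0=c_0(p,\eta)>0$ such that, for $c\le c_0$,*
$$1+c\,u(x)\le\phi(x)\le1+c\,(u(x)+\eta/2).$$

*Proof.* Taking $y=x$ gives the lower bound. Since the graph is regular, the map $y\mapsto((y_i+y_j)/2)_{ij\in E}$ is a contraction between the normalized $L_{p'}$ spaces. So, after a change of sign, a maximizer $y$ has $\mathbb E\,x_iy_i\ge1-c$. Then $\|(x+y)/2\|_{L_{p'}}\ge1-c/2$.

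By uniform convexity of $L_{p'}$ [6], $\|x-y\|_{L_{p'}}$ tends to zero with $c$, uniformly in $n$. For small $c$, the average over the edges is therefore at most $u(x)+\eta/2$. The first term of $\phi$ is at most one. ∎

Let $h\in[n,2n)$ be a power of two, and let $H$ consist of $n$ rows of an $h\times h$ Hadamard matrix. By Riesz–Thorin interpolation, $\|H\|_p\le h^{\max(1/p,1/p')}=o(n)$. Let $W$ be the vertex–edge incidence matrix, with every column repeated $g$ times. For large $n$, we can choose an integer $g=\Theta(n^{p'})$ so that
$$c=\frac{3gn\,2^{p'-1}}{h\,(n/2)^{p'}}\in[c_0/2,\,c_0].$$
The first $n$ rows of $A$ are $\big(\tfrac12(H+\mathbf 1\mathbf 1^\top)\ \big|\ W\big)$. Let $n'$ be the number of columns. Append more than $2(2nn')^p$ copies of the row $v_0^\top=(\mathbf 1^\top\mid0)$.

The optimum is at most $nn'$. Suppose $B=wv^\top$ with $v\ne v_0$. Then at least half of the appended rows have the same nonzero residual, so the cost exceeds $2nn'$. Hence every 2-approximate solution has $v=v_0$.

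Put $x_i=1-2w_i$ for $i\le n$. The residual on the first $n$ rows is $\big(\tfrac12(H+x\mathbf 1^\top)\mid W\big)$. Its $p$-norm is the $p'$-norm of its transpose, which equals
$$\frac n2\Big(\frac hn\Big)^{1/p'}\big(\phi(x)^{1/p'}+o(1)\big).$$
This is a lower bound on the cost, and it is attained when $w$ equals one on the appended rows. By Claim 5, for a small enough constant $\varepsilon$ and large $n$, every $(1+\varepsilon)$-approximate solution gives a cut with $u(x)\le\min u+\eta$. ∎

## 7 Applications

We now specialize Theorem 4, starting with the case that gives Theorem 1.

**Lemma 11.** *Spectral Rank-$r$ Approximation over GF(2) is a special case of Binary Pattern Fitting with $k=2^r$.*

*Proof.* Index the types by $\mathbb F_2^r$, allow all types, and let $M_{uv}=\langle u,v\rangle$. The solutions are the matrices with entries $\langle u_i,v_j\rangle$. These are exactly the matrices of rank at most $r$. ∎

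**Boolean rank.** With the pattern $M_{uv}=\bigvee_l(u[l]\wedge v[l])$, the solutions are the matrices of Boolean rank at most $r$.

**Corollary 1.** *For all fixed $r$ and $\varepsilon>0$, minimizing $\|A-B\|$ over matrices $B$ of Boolean rank at most $r$ has a polynomial time $(\sqrt3+\varepsilon)$-approximation. Unless P = NP, it has no PTAS for $r=1$.*

The second statement is Theorem 3, because the two notions of rank agree at $r=1$.

**Biclustering and constrained clustering.** Trying all $2^{k^2}$ patterns handles binary matrices that are constant on the blocks of a $k\times k$ partition.

In the constrained model of [8, 9], every column of $B$ is one of $k$ binary centers, and the $i$th coordinates of the centers must form a tuple from a given relation $R_i\subseteq\{0,1\}^k$. Take $R_i$ as the allowed types of row $i$, take $[k]$ as the column types, and set $M_{uj}=u[j]$. This model includes unions of a constant number of GF(2)-subspaces of constant dimension.

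**Corollary 2.** *For all fixed $k$ and $\varepsilon>0$, binary $k\times k$ biclustering and binary constrained clustering with $k$ centers have polynomial time $(\sqrt3+\varepsilon)$-approximations in the spectral norm.*

Theorem 2 shows that $\sqrt3$ is the best constant valid for all fixed ranks over GF(2). It does not determine the threshold for an individual small rank, or for Boolean rank. We also do not know whether the ratio $\sqrt3+\varepsilon$ can be achieved in time $f(r,\varepsilon)(mn)^{O(1)}$.
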